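# Matrix-Free Estimation of Induced Norms: A Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many products with $A$ and $A^\top$ are needed to estimate the induced norm $\|A\|_{p\to q}$ of an $n\times n$ matrix to a small constant relative error. For every $1\le p,q\le\infty$, we decide whether this number is at most logarithmic, lies between two fractional powers of $n$, or is essentially linear. In particular, for every $p\notin\{1,2,\infty\}$ the matrix $p$-norm requires $\Theta(n)$ products, as many as forming the matrix. When $q>2$ is finite and not an even integer, the exponent for the $2\to q$ norm is exactly $2/q$. All lower bounds are unconditional and hold for adaptive randomized algorithms with unlimited computation.

## 1 Introduction

Jacobians, inverses and matrix functions are often available only through matrix-vector products. Estimating their induced norms
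$$\|A\|_{p\to q}=\sup_{x\ne0}\frac{\|Ax\|_q}{\|x\|_p}$$
is a classical task, usually approached with the nonlinear power method (Boyd 1974; Higham 1992). Tsyganov, Frolov, Samsonov and Rakhuba (2025) showed that this method can fail for the $2\to\infty$ norm. They gave randomized estimators with guarantees for that norm and its dual, and asked for lower bounds.

This raises a broader question: which induced norms have a cheap and reliable matrix-free estimator at all? NP-hardness does not answer it, since it says nothing about the number of products. We answer the question for all $(p,q)$.

- **Linear lower bounds.** If $p\ge q$, then $\Theta(n)$ products are needed, unless $p=q\in\{1,2,\infty\}$. For the $\infty\to1$ norm this holds for every approximation factor below $\pi/2$.
- **The list of easy norms is complete.** It is known that $O(\log n)$ products suffice for the spectral norm, and for the largest $\ell_a$ norm of a row or column when $a\le2$. We prove that every other induced norm needs $n^{\Omega(1)}$ products.
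- **Sublinear algorithms.** If $p<q$ and $(p,q)\ne(1,\infty)$, then $n^{1-\Omega(1)}$ products suffice. The upper and lower exponents match for the $2\to q$ norm when $q$ is not an even integer.

Section 2 reviews earlier work. Section 3 states the classification and the lower bounds, and Section 4 gives the algorithms. The longer proofs are in the appendices.

**Notations.** We write $a'$ for the Hölder conjugate of $a$. For $x\in\mathbb R^k$, we set $\|x\|_{L_a}=k^{-1/a}\|x\|_a$. Unless stated otherwise, $G$ and $g$ have independent standard normal entries. For scalar $g$, we put $\gamma_a=(\mathbb E|g|^a)^{1/a}$. The Gaussian width of a set $S$ is $\mathrm w(S)=\mathbb E\sup_{x\in S}\langle g,x\rangle$, and $\mathrm{rad}(S)=\sup_{x\in S}\|x\|_2$. The orthogonal projection onto $U$ is $P_U$, and TV is total variation distance. Constants may depend on fixed parameters such as $p,q,\varepsilon,\delta$, but never on dimensions. The symbol $\tilde O$ hides powers of $\log n$.

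## 2 Related Work

The spectral norm can be estimated with $O(\log n)$ products (Kuczyński and Woźniakowski 1992). The same holds for the $1\to q$ norms with $q\le2$, by sketching each column (Indyk 2006; Krishnan, Mohanty and Woodruff 2018).

The paper of Krishnan et al. is the closest to ours. It studies *non-adaptive* linear sketches for all induced norms. Its $\Omega(n^2)$ lower bound for $p\ge2\ge q$ is a reduction from the spectral norm, which adaptivity makes easy. For $p=q\ne2$, its lower bound is at most $n$ scalar measurements, the size of one product. It also proves the non-adaptive counterpart of our exponent for the $1\to q$ norm with $q>2$.

Adaptive lower bounds are known for several spectral problems (Simchowitz, El Alaoui and Recht 2017; Chewi et al. 2024; Dereziński, Epperly and Meyer 2026). Their hard instances are rotationally invariant and concern spectra. We know of no earlier superlogarithmic bound against adaptive products for the $p$-norm or for the $2\to q$ norm at constant accuracy.

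The running time of norm approximation is studied by Bhaskara and Vijayaraghavan (2011), Barak et al. (2012), Briët, Regev and Saket (2015), Bhattiprolu et al. (2018), and Hopkins and Tiegel (2026). We borrow two devices from this literature: projections that preserve certain sign vectors, and Euclidean embeddings. Brandão and Harrow (2015) use nets built by Maurey sampling, which also underlie our first algorithm.

Sparse parity systems with bounded independence come from property testing (Bogdanov, Obata and Trevisan 2002). Hidden non-Gaussian directions are standard hard instances for statistical queries and low-degree polynomials (Diakonikolas, Kane and Stewart 2017; Mao and Wein 2021). Theorems 2 and 4 turn such moment information into bounds against adaptive products.

## 3 Induced Norm Estimation

A query returns $Ax$ (a *right* query) or $A^\top y$ (a *left* query) exactly. Let $Q_\kappa=Q_\kappa(p,q,n)$ be the least query budget with which a randomized adaptive algorithm can, for every $A\in\mathbb R^{n\times n}$, output $L$ such that
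$$\mathbb P\big(\|A\|_{p\to q}\le L\le\kappa\|A\|_{p\to q}\big)\ge2/3 .$$
Clearly $Q_\kappa\le n$. Since $\|A\|_{p\to q}=\|A^\top\|_{q'\to p'}$, the complexity depends on $(p,q)$ only through
$$r=\min\{p',q\},\qquad s=\max\{p',q\}.$$

**Theorem 1 (Trichotomy).** *Let $1\le p,q\le\infty$, and let $\varepsilon>0$ be a sufficiently small constant depending on $p,q$.*

1. *If $p=q=2$, or $p\ge2$ and $q=\infty$, or $p=1$ and $q\le2$, then $Q_{1+\varepsilon}=O(\log n)$.*
2. *For all other pairs with $p\ge q$, we have $Q_{1+\varepsilon}=\Theta(n)$. For $(p,q)=(1,\infty)$, we have $Q_{1+\varepsilon}=\Omega(n/\log n)$.*
3. *For all remaining pairs, there is $c>0$ such that $n^c\le Q_{1+\varepsilon}\le n^{1-c}$ for large $n$.*

The table gives exponents for case 3. A lower exponent $\alpha$ means that for each $\delta>0$ there is $\varepsilon>0$ with $Q_{1+\varepsilon}=\Omega(n^{\alpha-\delta})$. An upper exponent $\alpha$ means that $Q_{1+\varepsilon}=\tilde O(n^\alpha)$ for every $\varepsilon>0$.

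| Range | Lower exponent | Upper exponent |
|---|---|---|
| $r<2$, $r'<s<\infty$ | $\dfrac{1-2/s}{2s/(rr')-1}$ | $r'/s$ |
| $r=2<s<\infty$, $s$ not an even integer | $2/s$ | $2/s$ |
| $r=2$, $s\in\{4,6,\dots\}$ | $\dfrac{s-2}{s(s-1)}$ | $2/s$ |
| $2<r\le s<\infty$ | $\max\{1-\frac2r,\frac2s\}$ | $\min\{1-\frac2r+\frac2s,\ 1-\frac{r-2}{r^2}\}$ |
| $2<r<s=\infty$ | $1-2/r$ | $1-2/r$ |

*Proof.* Case 1 is known; see Section 2. For the pairs with $p\ge q$ in case 2, transposition lets us assume $p>2$ and $q<\infty$, so Theorem 3 applies. Theorem 6(a) covers $(1,\infty)$.

The lower exponents follow from Theorems 3, 5(b) and 6. In the fourth row, if $r$ and $s$ are both even integers, then $1-2/r\ge2/s$, so Theorem 6(a) suffices. The upper exponents follow from Theorems 7 and 8. ∎

### 3.1 Moment Matching

The *transcript* of an algorithm is its list of queries and answers. If its left and right queries span $U$ and $V$, the transcript reveals the orthogonal projection
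$$\Pi A=A-P_{U^\perp}AP_{V^\perp}.$$

**Theorem 2 (Moment Matching).** *Let $D\ge2$ be even. Let $\Theta,\Theta'$ be bounded random matrices, independent of $G$, whose joint moments agree up to degree $D$. Suppose that every fixed projection $\Pi$ that an algorithm can produce satisfies*
$$\big(\mathbb E\|\Pi\Theta\|_F^D\big)^{1/D}\le\sqrt D/40 .$$
*Then its transcripts on $G+\Theta$ and $G+\Theta'$ are within TV distance $4\cdot2^{-D}$.*

The hypothesis involves only fixed projections, while the conclusion allows full adaptivity.

### 3.2 Hiding a Codeword

**Theorem 3 (Lower Bound for $p>2$).** *Let $2<p\le\infty$ and $1\le q<\infty$. There is $\varepsilon>0$ with the following properties. If $q\le p$, then $Q_{1+\varepsilon}=\Omega(n)$. If $q>p$, then for every $\delta>0$,*
$$Q_{1+\varepsilon}=\Omega(n^{\alpha-\delta}),\qquad\alpha=\frac{1-2/q}{2q/(pp')-1}.$$

**Discussion.** The hard matrix stacks two blocks. The first is known to the algorithm, and it nearly attains its norm only on vectors close to a low-dimensional set containing a binary code. The second is unknown and has random rows. If one of these rows is correlated with a codeword, both blocks can be large at the same vector, and the norm increases. A random codeword is $\Omega(n)$-wise independent when $q\le p$, so Theorem 2 hides that row.

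### 3.3 Hiding a Direction

The known block uses the fact that, for $p>2$, the ratio $\|x\|_2/\|x\|_p$ is largest at sign vectors. At $p=2$ we need a different construction.

**Theorem 4 (Hidden Direction).** *Fix an integer $\ell\ge4$ and $0<\eta<1$. Let $u_0$ be a real random variable such that $B(w)=\mathbb Ee^{wu_0-w^2/2}$ is entire and*
$$\log|B(w)|\le\varphi(|w|):=\min\{|w|^2/2,\ C_0|w|^\ell\},\qquad w\in\mathbb C .$$
*Let $u\in\mathbb R^N$ have independent coordinates distributed as $\eta u_0+\sqrt{1-\eta^2}\,g$. Let $v$ be uniform on the unit sphere of $\mathbb R^m$ and let $G\in\mathbb R^{N\times m}$, all independent. There is $C$ such that if*
$$1\le t\le N/C,\qquad m\ge Ct(N/t)^{2/\ell}\log(N/t),$$
*then the transcripts of any $t$-query algorithm on $G$ and on $G(I-vv^\top)+uv^\top$ are within TV distance $0.1$.*

**Theorem 5 (Explicit Factors and the Exponent $2/s$).**

*(a) If $p\ge2\ge q$ and $1\le\kappa<1/(\gamma_{p'}\gamma_q)$, then $Q_\kappa=\Omega(n)$.*

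*(b) Let $2\le r\le s<\infty$, where $r$ and $s$ are not both even integers. For every $\delta>0$ there is $\varepsilon>0$ with $Q_{1+\varepsilon}=\Omega(n^{2/s-\delta})$.*

The factor in (a) equals $\pi/2$ for the $\infty\to1$ norm. It coincides with the NP-hardness factor of Bhattiprolu et al. (2018).

### 3.4 Large Approximation Factors

Outside case 1 and the range $p\ge2\ge q$, even a small polynomial approximation factor costs polynomially many products.

**Theorem 6 (Polynomial Factors).**

*(a) If $r>2$, then $Q_\kappa\ge cn/\big(\kappa^2(n^{2/r}+\log n)\big)$ for all $\kappa\ge1$ and large $n$.*

*(b) If $2<s<\infty$, $\delta>0$ is small, and $\kappa=n^{\delta/5}$, then $Q_\kappa=\Omega\big(n^{\frac{s-2}{s(s-1)}-2\delta}\big)$.*

## 4 Sublinear Algorithms

After transposing if necessary, assume $r=p'$ and $s=q$, and write $\|A\|=\|A\|_{p\to q}$. Every row has $\ell_r$ norm at most $\|A\|$, and every column has $\ell_s$ norm at most $\|A\|$. It suffices to estimate $\|A\|$ within a factor $1\pm O(\varepsilon)$.

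We use known vector sketches. For $r<\infty$ there are a random matrix $S$ and a decoder $\mathcal D$ such that, for each fixed $w$, we have $\mathcal D(Sw)=(1\pm\varepsilon)\|w\|_r$ with probability at least $1-\phi$. The matrix has $O(\log(1/\phi))$ rows if $r\le2$ (Indyk 2006). It has $\tilde O(n^{1-2/r}\log(1/\phi))$ rows if $r>2$ (Andoni, Krauthgamer and Onak 2011).

**Algorithm 1** (for $1<r\le s<\infty$).

1. Put $K=\lceil(Cn^{1/s}/\varepsilon)^{\max\{r',2\}}\rceil$. Let $\mathcal Y$ consist of the vectors $\frac{n^{1/s}}K\sum_{l=1}^K\xi_l$ with $\xi_l\in\{0,\pm e_1,\dots,\pm e_n\}$.
2. Draw a sketch with $\phi=1/(3|\mathcal Y|)$ and compute $AS^\top$.
3. For $\|y\|_{s'}\le1$, define a random $\hat y\in\mathcal Y$ by drawing the $\xi_l$ independently. Each equals $\mathrm{sign}(y_i)e_i$ with probability $|y_i|n^{-1/s}$, and is zero with the remaining probability.
4. Return $\sup_{\|y\|_{s'}\le1}\mathbb E_{\hat y}\,\mathcal D(SA^\top\hat y)$.

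**Theorem 7 (One-Sided Oracle Complexity).** *For every $\varepsilon>0$, we have $Q_{1+\varepsilon}=\tilde O(n^{r'/s})$ if $1<r\le2$, and $Q_{1+\varepsilon}=\tilde O(n^{1-2/r+2/s})$ if $2<r<\infty$.*

*Proof.* If $s=\infty$, sketch all rows with $\phi=1/(3n)$ and return the largest estimate. Otherwise run Algorithm 1. Step 3 is well defined because $\|y\|_1\le n^{1/s}$. We have $\mathbb E\hat y=y$, and the type inequality (F3) of Appendix A gives
$$\mathbb E\|A^\top(\hat y-y)\|_r\le Cn^{1/s}K^{-1/\max\{r',2\}}\|A\|\le\varepsilon\|A\|.$$
With probability at least $2/3$, the sketch is accurate on all of $A^\top\mathcal Y$. The output is then $(1\pm O(\varepsilon))\|A\|$. Finally, $\log|\mathcal Y|\le K\log(2n+1)$. ∎

When $r=s>2$, this bound is no better than $n$. Reading some rows and columns exactly repairs this.

Fix a sampling rate $\rho$. For $a>2$, let $\theta_a=(\varepsilon\sqrt{\rho/n})^{1/(a-1)}$. Let $h_a(u)=|u|^a$ for $|u|\le\theta_a$, continued by its tangent lines outside this interval. For $I\subset[n]$, define
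$$\Psi_{a,I}(w)=\sum_{i=1}^n\big(|w_i|^a-h_a(w_i)\big)+\frac1\rho\sum_{i\in I}h_a(w_i).$$
This function is even and convex. Let $\|\cdot\|_{a,I}$ be the norm with unit ball $\{\Psi_{a,I}\le1\}$.

**Algorithm 2** (for $2<r\le s<\infty$).

1. Put $\rho=n^{-(r-2)/r^2}$. Sample $I,J\subset[n]$ independently at rate $\rho$, and read the rows in $I$ and the columns in $J$.
2. Put $t=\lceil\varepsilon^{-2}n^{1-2/r}\theta_r^{-2}\log(2n)\rceil$ and compute $AG$ for $G\in\mathbb R^{n\times t}$.
3. Let $\hat A$ equal $A$ on the entries read, and $AGG^\top/t$ elsewhere.
4. Return $\sup_{y\in Y,x\in X}y^\top\hat Ax$, where $Y$ and $X$ are the dual unit balls of $\|\cdot\|_{s,I}$ and $\|\cdot\|_{r,J}$.

**Theorem 8 (Two-Sided Oracle Complexity).** *If $2<r\le s<\infty$, then $Q_{1+\varepsilon}=O(n^{1-(r-2)/r^2}\log n)$ for every $\varepsilon>0$.*

Both algorithms are non-adaptive. They save products, but their final optimization steps need not run in polynomial time.

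## 5 Conclusion

The spectral norm and the largest row and column norms in $\ell_a$, $a\le2$, are the only induced norms that can be estimated to arbitrary constant accuracy with $n^{o(1)}$ products. For the other matrix $p$-norms, no estimator with such a guarantee beats forming the matrix by more than a constant factor.

The trichotomy covers all $(p,q)$, but the exponents in the first, third and fourth rows of the table do not match. For example, the exponent of the $2\to4$ norm lies between $1/6$ and $1/2$. The constants in Theorem 3 are small and have not been optimized.

## Appendix A: Technical Lemmas

We use the following published facts. Those without a citation are in Ledoux and Talagrand (1991) or Vershynin (2018).

**(F1) Chevet–Gordon inequality.** We have $\mathbb E\sup_{y\in S,x\in S'}y^\top Gx\le\mathrm{rad}(S)\mathrm w(S')+\mathrm{rad}(S')\mathrm w(S)$. With Gaussian concentration, this shows that for $G\in\mathbb R^{n\times m}$ and $a<\infty$, with probability at least $1-e^{-m/2}$,
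$$\|G\|_{2\to a}\le\gamma_an^{1/a}+2\sqrt m\,n^{\max\{0,1/a-1/2\}}.$$

**(F2) Euclidean embeddings** (Figiel, Lindenstrauss and Milman 1977). If $a<\infty$ and $n\ge Cm^{\max\{1,a/2\}}$, then some $E\in\mathbb R^{n\times m}$ satisfies $\|x\|_2\le\|Ex\|_a\le(1+\varepsilon)\|x\|_2$ for all $x$.

Consequently, let $2\le s<\infty$, $m\le cn^{2/s}$ and $a\in\{r,s\}$. Estimating $\|Z\|_{2\to a}$ for $Z\in\mathbb R^{n\times m}$ reduces, up to a factor $1+\varepsilon$, to estimating the $p\to q$ norm of $ZE^\top$ or its transpose. Here $E$ is the embedding for the other of the two exponents.

**(F3) Type inequality.** Independent centered vectors in $\ell_a$, $a<\infty$, satisfy $\mathbb E\|\sum X_i\|_a\le C(\sum\mathbb E\|X_i\|_a^b)^{1/b}$ with $b=\min\{a,2\}$.

**(F4) Symmetrization and contraction.** Let $I$ be sampled at rate $\rho$, and let $\zeta=\rho^{-1}\sum_{i\in I}\pm e_i$ with independent signs. If $h$ is $\Lambda$-Lipschitz and $h(0)=0$, then
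$$\mathbb E\sup_{w\in W}\Big|\sum_i(\rho^{-1}\mathbf 1_{i\in I}-1)h(w_i)\Big|\le4\Lambda\,\mathbb E\sup_{w\in W}|\langle\zeta,w\rangle|.$$

**(F5) Matrix deviation.** For $G\in\mathbb R^{n\times t}$ and symmetric $S$, we have $\mathbb E\sup_{u\in S}\big|\|G^\top u\|_2-\sqrt t\|u\|_2\big|\le C\,\mathrm w(S)$.

**(F6) Martingale moments** (Carlen and Krée 1991). A continuous martingale started at zero, with final value $\zeta$ and quadratic variation $\sigma^2$, satisfies $\mathbb E|\zeta|^D\le(2\sqrt D)^D\,\mathbb E\sigma^D$ for $D\ge2$.

**Testing.** Each lower bound compares a *null* and a *planted* random matrix. Suppose that, each with probability at least $0.95$, the first has norm at most $L_0$ and the second has norm greater than $\kappa L_0$. A $\kappa$-approximation then outputs $L\le\kappa L_0$ with probability above $0.63$ in the first case and below $0.39$ in the second. It therefore suffices to show that the transcripts are within TV distance $0.1$. For this we may fix the algorithm's random seed. Rectangular instances are padded with zeros.

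We may also assume that the left queries are orthonormal, and likewise the right queries.

**Lemma 9.** *Let $T$ be the transcript on input $G$.*

*(a) Given $T$, the matrix $G-\Pi G$ is standard Gaussian on $U^\perp\otimes V^\perp$. The new information in a right query $x$ is $P_{U^\perp}Gx$, and in a left query $y$ it is $P_{V^\perp}G^\top y$.*

*(b) An input with density $L$ relative to $G$ gives a transcript with density $\mathbb E[L(G)\mid T]$ relative to $T$. For a fixed shift $G+\Theta$, this density is $e^{\zeta-\sigma^2/2}$, where*
$$\zeta=\langle\Pi G,\Theta\rangle,\qquad\sigma^2=\|\Pi\Theta\|_F^2\le\|P_U\Theta\|_F^2+\|\Theta P_V\|_F^2 .$$

*Proof.* Each query reveals the projection of the unobserved part onto a subspace determined by the past. Orthogonal components of a standard Gaussian are independent, so (a) follows by induction. The first claim of (b) is the definition of conditional expectation. For the second, apply (a) to $L=e^{\langle G,\Theta\rangle-\|\Theta\|_F^2/2}$. ∎

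**Lemma 10.** *Let $\mathbb P_0$ be the null law, and let the planted law be a mixture of laws $\mathbb P_b$. For each $b$, add a halting rule to the algorithm. Let $d_b$ be the TV distance between the modified transcripts under $\mathbb P_0$ and $\mathbb P_b$. Then the original transcripts are within TV distance $\mathbb E_b[d_b+\mathbb P_0(\text{rule }b\text{ halts})]$.*

*Proof.* Every event $\mathcal E$ of the original transcript satisfies $\mathbb P_b(\mathcal E)\ge\mathbb P_b(\mathcal E,\text{ no halt})\ge\mathbb P_0(\mathcal E)-\mathbb P_0(\text{halt})-d_b$. Average over $b$. ∎

**Lemma 11.** *Let $D\le k_0^3/(45k)^2$. There are triples $(i_c,j_c,l_c)\in[k_0]^3$, $c\in[k]$, such that for uniform $z\in\{\pm1\}^{k_0}$ the signs $x_c(z)=z_{i_c}z_{j_c}z_{l_c}$ are uniform and $D$-wise independent.*

*Proof.* Choose all indices independently and uniformly. A product of $d$ distinct signs $x_c(z)$ has mean zero unless its $3d$ indices can be split into equal pairs. This has probability at most $(3d/k_0)^{3d/2}$. The union bound gives a total of at most
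$$\sum_{d=1}^D\binom kd(3d/k_0)^{3d/2}\le\sum_{d=1}^D\big(15k\sqrt d\,k_0^{-3/2}\big)^d\le\tfrac12.\qquad∎$$

**Lemma 12.** *Let $1<a<b<\infty$ and $\varepsilon,\delta>0$. Put*
$$\chi=\frac{b/a-1}{b-1},\qquad h=\lceil k^{\chi+\delta}\rceil,\qquad K=\lceil k^{(1-\chi)b/a}\rceil.$$
*For large $k$ there is a row-stochastic $M\in\mathbb R^{K\times k}$, with at most $h$ nonzero entries per row, such that $\|Mf\|_{L_b}\le(1+\varepsilon)\|f\|_{L_a}$ for all $f$.*

*Proof.* Let each row average $h$ independent uniformly chosen coordinates. For nonempty $S\subset[k]$ and $S'\subset[K]$ of densities $\sigma$ and $\tau$, put $e=K^{-1}\langle\mathbf 1_{S'},M\mathbf 1_S\rangle$.

The variable $Khe$ is binomial with mean $Kh\sigma\tau$. By Bernstein's inequality and a union bound, with probability $1-o(1)$ all pairs of sets satisfy
$$e\le(1+\varepsilon/2)\sigma\tau+C\log k\,\Big(\frac{\sigma k}{Kh}+\frac\tau h\Big).$$
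We always have $e\le\tau$. Since $Kh/k\ge k^\delta$, with probability $1-o(1)$ no coordinate is chosen more than $2Kh/k$ times, which gives $e\le2\sigma$.

Using $\tau\ge1/K$ and $\sigma\ge1/k$, we get
$$\min\Big\{\frac{\sigma k}{Kh},\tau\Big\}\le\Big(\frac{\sigma k}{Kh}\Big)^{1/a}\tau^{1-1/a}\le\sigma^{1/a}\tau^{1/b'}k^{-\delta/a},$$
$$\min\Big\{\frac\tau h,\sigma\Big\}\le\sigma^{1/b}\Big(\frac\tau h\Big)^{1/b'}\le\sigma^{1/a}\tau^{1/b'}k^{-\delta/b'}.$$
Hence $e\le(1+\varepsilon/2)\sigma\tau+k^{-c}\sigma^{1/a}\tau^{1/b'}$.

Now let $f,f'\ge0$ satisfy $\|f\|_{L_a}=\|f'\|_{L_{b'}}=1$. The density $\sigma(u)$ of $\{f>u\}$ is at most $\min\{1,u^{-a}\}$ and vanishes for $u>k$. Thus $\int\sigma(u)^{1/a}du=O(\log k)$, and likewise for $f'$. Integrating over both families of level sets gives
$$K^{-1}\langle f',Mf\rangle\le1+\varepsilon/2+O(k^{-c}\log^2k).$$
Since $M$ is nonnegative, duality finishes the proof. ∎

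## Appendix B: High Dimensional Proofs

Auxiliary symbols are local to each proof.

### B.1 Proof of Theorem 2

Run the algorithm on $G$ and fix a value of $\Theta$. With $\zeta$ and $\sigma$ from Lemma 9, write
$$e^{z\zeta-z^2\sigma^2/2}=\sum_{d\ge0}F_dz^d,\qquad F=\sum_dF_d,\qquad F^{<D}=\sum_{d<D}F_d .$$
The left side has mean one for every real $z$, so $\mathbb EF=\mathbb EF^{<D}=1$.

Put $\tau=|\zeta|/D+\sigma/\sqrt D$. On the circle $|z|=1/\tau$, the exponent has modulus at most $D$. Cauchy's estimate gives $|F_d|\le e^D\tau^d$, which is trivial when $\tau=0$.

If $\tau\le1/2$, then $|F-F^{<D}|\le2(e\tau)^D$. If $\tau>1/2$, then $|F^{<D}|\le2(2e\tau)^D$. Since $F\ge0$, in both cases
$$(F^{<D}-F)_+\le2(2e\tau)^D .$$

By Lemma 9(a), $\zeta$ is a sum of conditionally centered Gaussian increments whose conditional variances sum to $\sigma^2$. Interpolate each increment by a Brownian motion and apply (F6). This gives $\mathbb E\tau^D\le(3/\sqrt D)^D\mathbb E\sigma^D$. Because $F$ and $F^{<D}$ have equal means,
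$$\mathbb E|F-F^{<D}|=2\,\mathbb E(F^{<D}-F)_+\le4(6e/\sqrt D)^D\,\mathbb E\sigma^D .$$

Now average over $\Theta$, which is independent of this transcript. By hypothesis, the right side becomes at most $4(6e/40)^D\le4\cdot2^{-D}$. The same holds for $\Theta'$, because $\|\Pi\Theta\|_F^D$ is a polynomial of degree $D$.

For a fixed transcript, $F^{<D}$ is a polynomial in $\Theta$ of degree less than $D$. Its averages over $\Theta$ and $\Theta'$ therefore coincide. So the two transcript densities are within $8\cdot2^{-D}$ in $L_1$. ∎

### B.2 Proof of Theorem 3

We may assume $q\ge2$. For $q<2$, multiply the instance for $(p,2)$ on the left by an embedding of $\ell_2$ into $\ell_q$. By (F2), this increases the dimension by a constant factor. We first treat finite $p$.

Let $k$ be large, and set
$$\eta=1/120,\qquad\mu=10^{-4}\eta,\qquad k_0=\lfloor\mu^3k\rfloor,\qquad J=\lfloor\mu^2k\rfloor .$$
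Let $D=\Theta(k)$ be the largest even integer allowed in Lemma 11, and fix the triples from that lemma.

**Step 1: the known block.** Input vectors have the form $w=(z,x,\bar x)\in\mathbb R^{k_0}\times\mathbb R^k\times\mathbb R^k$, with unused coordinates of $z$ deleted. Put $w_c=(z_{i_c},z_{j_c},z_{l_c},x_c,\bar x_c)$. Let $P$ be the orthogonal projection of $\mathbb R^5$ onto the hyperplane
$$\omega_1+\omega_2+\omega_3=\omega_4+2\omega_5 .$$
Define
$$|w|^p=\frac1k\sum_c\|w_c\|_{L_p}^p,\qquad\nu_c(w)=\|Pw_c\|_{L_2},\qquad\mathcal N(w)=\|\nu(w)\|_{L_p}\le|w|.$$
A diagonal scaling turns $|\cdot|$ into the $\ell_p$ norm, so we use $|\cdot|$ as the input norm.

A sign vector lies in the hyperplane exactly when $\omega_4$ is the product and $\omega_5$ is the majority of $\omega_1,\omega_2,\omega_3$. Hence every sign vector $z$ extends to a sign vector $w(z)$ with middle part $x(z)$ and with all $\nu_c=1$.

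We claim that for every fixed $\varepsilon'>0$ there is a matrix $H$ with
$$\|Hw\|_q\le\mathcal N(w)\ \text{ for all }w,\qquad\|Hw(z)\|_q\ge1-\varepsilon'\ \text{ for all sign vectors }z.\tag{1}$$
If $q\le p$, let $M=I$, $K=k$ and $h=1$. If $q>p$, take $M$ from Lemma 12 with $a=p/2$ and $b=q/2$.

For each row $i$ of $M$, the map $w\mapsto(\sum_cM_{ic}\nu_c(w)^2)^{1/2}$ is a Euclidean seminorm of rank at most $5h$. Embed it into $\ell_q$ using $O(h^{q/2})$ coordinates, by (F2). Stack these maps with the factor $K^{-1/q}$. Up to an arbitrarily small relative error, the resulting $\ell_q$ norm is $\|M(\nu_c^2)_c\|_{L_{q/2}}^{1/2}$. This quantity equals $1$ at $w(z)$, and it is at most $\mathcal N(w)$ times a factor arbitrarily close to $1$. Rescaling gives (1).

The matrix $H$ has $O(Kh^{q/2})$ rows. This is $O(k)$ if $q\le p$. If $q>p$, it is $O(k^{1/\alpha+\delta q/2})$, since $(1-\chi)q/p+\chi q/2=1/\alpha$.

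**Step 2: near-maximizers have small width.** Let
$$\Phi(\omega)=\mathrm{sign}(\omega_1\omega_2\omega_3)\min_{i\le3}|\omega_i|.$$
This function is positively homogeneous and $1$-Lipschitz in the maximum norm.

Since $p>2$, equality in $\|P\omega\|_{L_2}\le\|\omega\|_{L_p}$ holds only at multiples of sign vectors in the hyperplane. At these points $\omega_4=\Phi(\omega)$. By compactness and homogeneity, there is $C_1$ such that
$$|\omega_4-\Phi(\omega)|^p\le\mu^p\|\omega\|_{L_p}^p+C_1\big(\|\omega\|_{L_p}^p-\|P\omega\|_{L_2}^p\big).$$
Write $\Phi(z)=(\Phi(w_c))_c$, which depends only on $z$. Averaging the inequality over $c$ gives a constant $\beta\in(0,1)$ such that
$$|w|\le1,\quad\mathcal N(w)\ge1-\beta\quad\Longrightarrow\quad\|x-\Phi(z)\|_{L_p}\le2\mu .$$
Let $X$ be the set of middle parts $x$ of such vectors $w$.

If $|w|\le1$, then $\|x\|_2\le3\sqrt k$. Moreover, $z$ lies in the ball of radius $3$ for the norm
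$$\big\|\big(\max\{|z_{i_c}|,|z_{j_c}|,|z_{l_c}|\}\big)_c\big\|_{L_p}.$$
This ball has a $\mu$-net of size at most $(7/\mu)^{k_0}$. Applying $\Phi$ to the net, we cover $X$ by that many Euclidean balls of radius $3\mu\sqrt k$, with centers of length at most $3\sqrt k$. Therefore
$$\mathrm w(X)\le3\mu k+3\sqrt{2kk_0\log(7/\mu)}\le6\mu k .$$

**Step 3: the gap.** Under the null law, let $Z=G+\eta R\in\mathbb R^{J\times k}$, where $R$ has independent uniform signs. Under the planted law, replace a uniformly chosen row $b$ of $R$ by $x(z)$, with $z$ uniform. Define
$$Aw=(Hw,\ \lambda Zx/k),\qquad\lambda=\beta^{1/q}/1200 .$$

By Jensen's inequality, the $L_d$ norm ($d\ge1$) of a seminorm of a Rademacher vector is at most $\sqrt{\pi/2}$ times its Gaussian counterpart. With (F1), this gives under the null law
$$\mathbb E\sup_{x\in X}\|Zx\|_2\le2\big(\mathrm w(X)+3\sqrt{kJ}\big)\le18\mu k,\qquad\mathbb E\sup_{|w|\le1}\|Zx\|_2\le12k .$$
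By Markov's inequality, with probability at least $0.98$ these suprema are at most $\eta k/4$ and $1200k$.

Let $|w|\le1$, and recall that $\|Zx\|_q\le\|Zx\|_2$. If $\mathcal N(w)<1-\beta$, then $\|Aw\|_q^q\le(1-\beta)+\beta=1$. Otherwise $x\in X$. Hence the null norm satisfies
$$\|A\|^q\le1+(\lambda\eta/4)^q .$$

Under the planted law, $(Zx(z))_b\ge\eta k/2$ with probability $1-o(1)$. Testing on $w(z)$ gives
$$\|A\|^q\ge(1-\varepsilon')^q+(\lambda\eta/2)^q .$$
Since $\lambda$ does not depend on $\varepsilon'$, a small $\varepsilon'$ gives a constant gap depending only on $p$ and $q$.

**Step 4: indistinguishability.** One query to $A$ can be answered with one query to $Z$. Consider an algorithm making $t\le JD/(100k)$ queries to $Z$.

For fixed $b$, halt before any left query that would make $\|P_Ue_b\|_2^2>D/k$. Under the null law, $b$ is independent of the original transcript. So the average halting probability is at most $tk/(JD)\le0.01$.

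Condition on the other rows of $R$. They form a known shift, which can be absorbed into the algorithm. The two inputs are then $G+\eta e_bx^\top$, where $x$ is either uniform or equal to $x(z)$. Their moments agree up to degree $D$. Every projection produced by the halted algorithm satisfies
$$\|\Pi(\eta e_bx^\top)\|_F\le\eta\big(\sqrt D+\|P_Vx\|_2\big).$$
For fixed $V$ of dimension at most $t\le D$, comparison with a Gaussian vector gives
$$\big(\mathbb E\|P_Vx\|_2^D\big)^{1/D}\le\sqrt{\pi(t+D)/2}\le2\sqrt D .$$
Since $3\eta=1/40$, Theorem 2 applies. By Lemma 10, the original transcripts are within TV distance $0.01+4\cdot2^{-D}$.

Thus $\Omega(k)$ queries are needed. The matrix $A$ has $O(k)$ columns and $J$ more rows than $H$, so the row count of Step 1 gives both claims.

For $p=\infty$, use the unscaled matrix built for the input exponent $q+1$. The null bound persists because $|w|\le\|w\|_\infty$. The planted bound persists because $\|w(z)\|_\infty=1$. ∎

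### B.3 Proof of Theorem 4

Write $B(w)=\sum_dc_dw^d/\sqrt{d!}$. The hypothesis near zero gives $c_0=1$ and $c_1=\dots=c_{\ell-1}=0$. Cauchy's estimate on $|w|=\sqrt d$ gives $c_d^2\le e\sqrt d$ for $d\ge1$.

Let $h_d$ be the orthonormal Hermite polynomials. Comparing Laplace transforms shows that a coordinate of $u$ has the square-integrable density $f=\sum_d\eta^dc_dh_d$ relative to the standard normal law. Given $v$, the planted matrix therefore has density $L_v=\prod_jf((Gv)_j)$ relative to $G$.

Let $L_{v,d}$ be the Hermite component of $L_v$ of degree $d$, and put $W_d=\mathbb EL_{v,d}^2$. For $0\le x\le1$,
$$\sum_dW_dx^d=\Big(\sum_d\eta^{2d}c_d^2x^d\Big)^N\le e^{C_1Nx^\ell}.\tag{2}$$

Run the algorithm on $G$. Put $F_v=\mathbb E[L_v\mid T]$ and $F_{v,d}=\mathbb E[L_{v,d}\mid T]$. Set
$$\rho=(t/N)^{2/\ell},\qquad D=\lceil C_2t\rceil,\qquad\mathcal G=\{\|P_Vv\|_2^2\le\rho\},\qquad F_v^{<D}=\sum_{d<D}F_{v,d}.$$
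We choose $C_2\ge1$ in Step 1, and then take $C$ sufficiently large.

The TV distance equals $\mathbb E(1-\mathbb E_vF_v)_+$. Since $F_v\ge0$, it is at most
$$\mathbb E\big[|F_v-F_v^{<D}|\mathbf 1_{\mathcal G}\big]+\mathbb E\big[|F_v^{<D}|\mathbf 1_{\mathcal G^c}\big]+\mathbb E\big|1-\mathbb E_vF_v^{<D}\big|.\tag{3}$$
We bound each term by $0.01$.

**Step 1: high degrees.** Fix $v$. By Lemma 9, given $T$ the vector $Gv$ has law $N(\xi,I-\Sigma)$, where
$$\xi=(\Pi G)v,\qquad\Sigma=P_U+\|P_Vv\|_2^2P_{U^\perp}.$$
Let $\xi'\sim N(0,\Sigma)$ given $T$. Then
$$\mathbb E\big[e^{\langle\lambda,Gv\rangle-\|\lambda\|_2^2/2}\mid T\big]=\mathbb E_{\xi'}e^{\langle\lambda,\xi+\mathrm i\xi'\rangle}.$$
Comparing coefficients shows that $F_{v,d}$ is $\eta^d$ times the coefficient of $z^d$ in $\mathbb E_{\xi'}\prod_jB(z(\xi_j+\mathrm i\xi_j'))$. Fix $\eta_1\in(\eta,1)$. Cauchy's estimate gives
$$|F_{v,d}|\le(\eta/\eta_1)^d\,\mathbb E_{\xi'}\exp\sum_j\varphi\big(\eta_1|\xi_j+\mathrm i\xi_j'|\big).\tag{4}$$

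We split $\xi=\xi^L+\xi^R$ by the type of query. With $U,V$ denoting the spans just before the query, a left query $y$ adds $\langle G^\top y,P_{V^\perp}v\rangle y$ to $\xi$. A right query $x$ adds $\langle v,x\rangle P_{U^\perp}Gx$. Using the final span $U$, put
$$a=\xi^L+\mathrm iP_U\xi',\qquad b=\xi^R+\mathrm iP_{U^\perp}\xi'.$$

The quantity $\|a\|_2^2$ is a sum of at most $2t$ squares of conditionally centered Gaussians with variance at most one. Hence
$$\mathbb Ee^{\theta\|a\|_2^2/2}\le(1-\theta)^{-t},\qquad0<\theta<1.\tag{5}$$

Next we compare $b$ with a Gaussian vector. Stop the sum defining $\xi^R$ before the first query that makes $\|P_Vv\|_2^2>\rho$, and set the imaginary part of $b$ to zero outside $\mathcal G$. This leaves $b$ unchanged on $\mathcal G$.

Add fresh centered Gaussian noise to each retained increment so that its conditional covariance becomes $\langle v,x\rangle^2I$. Add one more increment so that these covariances sum to $\rho I$. Complete the covariance of the imaginary part to $\rho I$ in the same way. By successive conditioning in its characteristic function, the completed vector has the law of $\sqrt\rho(g+\mathrm ig')$. The stopped vector is its conditional expectation.

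Let $\tilde\varphi(x)=x^\ell$ on $[0,1]$, and $\tilde\varphi(x)=1+\ell(x^2-1)/2$ for $x\ge1$. This function is convex and increasing, and it is at most $\min\{x^\ell,\ell x^2\}$. For any fixed $K$ and sufficiently small $\rho$, Jensen's inequality and the bound $e^X\le1+Xe^X$ give
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\exp\Big(K\sum_j\tilde\varphi(|b_j|)\Big)\Big]\le(1+C_K\rho^{\ell/2})^N\le e^{C_Kt}.\tag{6}$$

Choose $\vartheta>0$ with $(1+\vartheta)^3\eta_1^2<1$. We have $|a_j+b_j|\le\max\{(1+\vartheta)|a_j|,(1+1/\vartheta)|b_j|\}$, so
$$\varphi(\eta_1|a_j+b_j|)\le(1+\vartheta)^2\eta_1^2|a_j|^2/2+C_\vartheta\tilde\varphi(|b_j|).$$
Insert this into (4) and apply Hölder's inequality, with exponent $1+\vartheta$ on the factor containing $a$. By (5) and (6),
$$\mathbb E\big[|F_{v,d}|\mathbf 1_{\mathcal G}\big]\le(\eta/\eta_1)^de^{C_3t},$$
where $C_3$ does not depend on $C_2$ or $C$. Summing over $d\ge D$ bounds the first term of (3) once $C_2$ is large.

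**Step 2: the exceptional event.** The vector $v$ is independent of $V$, and $\dim V\le t$. Since $\rho m\ge Ct\log(N/t)$, concentration on the sphere gives
$$\mathbb P(\mathcal G^c)\le2e^{-c\rho m}\le2(t/N)^{cCt}.$$
Conditional expectation contracts $L_2$. So (2) at $x=\sqrt\rho$ gives $\mathbb E(F_v^{<D})^2\le(N/t)^{D/\ell}e^{C_1t}$. By Cauchy–Schwarz, the second term of (3) is at most $0.01$ for large $C$.

**Step 3: low degrees.** For $1\le d<D$, take $x=(d/N)^{1/\ell}$ in (2). This gives $W_d\le(e^{C_1}(N/d)^{1/\ell})^d$.

For an independent copy $v'$ of $v$, we have $\mathbb E_GL_{v,d}L_{v',d}=W_d\langle v,v'\rangle^d$ and $\mathbb E\langle v,v'\rangle^d\le(d/m)^{d/2}$. Contraction and Hermite orthogonality give
$$\mathbb E\big(1-\mathbb E_vF_v^{<D}\big)^2\le\sum_{1\le d<D}\Big(e^{C_1}(N/d)^{1/\ell}\sqrt{d/m}\Big)^d\le\sum_{d\ge1}\Big(e^{C_1}\sqrt{C_2/C}\Big)^d .$$
This bounds the third term of (3) for large $C$. ∎

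### B.4 Proof of Theorem 5

**(a)** Let $u_0$ be a uniform sign. Then $B(w)=e^{-w^2/2}\cosh w=1+O(|w|^4)$ near zero, and $|B(w)|\le e^{(\operatorname{Im}w)^2/2}$. Theorem 4 therefore applies with $\ell=4$, $N=2n$, $m=\lfloor\vartheta^2n\rfloor$ and $t=\lfloor cn\rfloor$. Here $\vartheta>0$ and $\eta<1$ are arbitrary constants, and $c$ depends on them.

Split the matrix into two $n\times m$ blocks $Z_1,Z_2$, and put $A=Z_1Z_2^\top$. One query to $A$ costs two queries to the original matrix. Under the null law, (F1) gives with probability $1-o(1)$
$$\|A\|_{p\to q}\le\|Z_1\|_{2\to q}\|Z_2\|_{2\to p'}\le(\gamma_q+2\vartheta)(\gamma_{p'}+2\vartheta)n^{1/q+1/p'}.$$

Under the planted law, let $y$ and $x$ be the two halves of the sign vector used to generate $u=(u^{(1)},u^{(2)})$. Then
$$y^\top Ax=\langle y,u^{(1)}\rangle\langle x,u^{(2)}\rangle+y^\top G_1(I-vv^\top)G_2^\top x .$$
The first term is $(\eta^2+o(1))n^2$ in probability. The second is centered with variance at most $n^2m$. Dividing by $\|y\|_{q'}\|x\|_p$ gives $\|A\|_{p\to q}\ge(\eta^2-o(1))n^{1/q+1/p'}$. Choose $\eta$ close to $1$ and $\vartheta$ close to $0$.

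**(b)** Let $a\in\{r,s\}$ not be an even integer, and fix a large $\ell$. The function $\phi(x)=\mathbb E|x/4+\sqrt{15}\,g/4|^a$ has the Hermite coefficients of $|x|^a$, multiplied by $4^{-d}$ in degree $d$. It is therefore not a polynomial.

By the Hahn–Banach theorem in Gaussian $L_1$, there is a function $\psi$ with $|\psi|\le1$ that is orthogonal to all polynomials of degree less than $\ell$ and satisfies $\mathbb E\psi(g)\phi(g)>0$. Let $u_*$ have density $1+\psi$ relative to the standard normal law. By Cauchy–Schwarz, its transform satisfies
$$|B_*(w)|\le1+\Big(\sum_{d\ge\ell}|w|^{2d}/d!\Big)^{1/2}\le e^{3|w|^2/2}.$$
Thus $u_0=(u_*+\sqrt3\,g)/2$, whose transform is $B_*(w/2)$, satisfies the hypothesis of Theorem 4.

Take $\eta=1/2$, $N=n$ and $m=\lfloor\vartheta^2n^{2/s}\rfloor$. Then
$$\gamma:=(\mathbb E|u_1|^a)^{1/a}=\big(\gamma_a^a+\mathbb E\psi(g)\phi(g)\big)^{1/a}>\gamma_a .$$
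With probability $1-o(1)$, the planted $2\to a$ norm is at least $\|u\|_a=(\gamma-o(1))n^{1/a}$. By (F1), the null norm is at most $(\gamma_a+2\vartheta)n^{1/a}$.

For small $\vartheta$ this is a constant gap, which (F2) transfers to the $p\to q$ norm. Theorem 4 applies with $t=\lfloor mn^{-3/\ell}\rfloor$. Choose $\ell$ with $3/\ell<\min\{\delta,2/s\}$. ∎

### B.5 Proof of Theorem 6

**(a)** This is the usual adaptive sensing argument; compare Arias-Castro, Candès and Davenport (2013). By (F1) and Markov's inequality, $\|G\|_{p\to q}\le L_0:=C(n^{1/r}+\sqrt{\log n})$ with probability at least $0.99$.

Plant $\lambda e_ie_j^\top$ with $\lambda=3\kappa L_0$ and uniform $i,j$. On the same event, the planted norm exceeds $\kappa L_0$. By Lemma 9, the Kullback–Leibler divergence of the null transcript from the one planted at $(i,j)$ is $\mathbb E\sigma^2/2$. Its average over $(i,j)$ is at most $\lambda^2t/(2n)$. Pinsker's inequality gives the claim.

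**(b)** By (F2), it suffices to treat the $2\to s$ norm of $n\times m$ matrices with $m=\lfloor cn^{2/s}\rfloor$. Put
$$\rho=n^{-s/(2s-2)-\delta},\qquad a=n^{\delta/4}\rho^{-1/s}.$$
Let $u$ have independent coordinates, equal to $\pm a$ with probability $\rho/2$ each and to zero otherwise. We compare $G$ with $G+ue_j^\top$ for uniform $j$.

For small $\delta$ we have $n\rho\to\infty$, so $\|u\|_s\ge n^{1/s+\delta/4}/2$ with probability $1-o(1)$. Since $\|G\|_{2\to s}=O(n^{1/s})$, the gap exceeds $n^{\delta/5}$.

Let $t\le m/(100a^2)$. This threshold is at least the claimed lower bound for large $n$. Fix $j$, and halt before $\|P_Ve_j\|_2^2$ exceeds $a^{-2}$. The average null halting probability is at most $0.01$. By Lemma 10, it remains to show that the halted transcripts are within TV distance $o(1)$.

Let $Y_\tau=\tau u+W_\tau$ for $0\le\tau\le a^{-2}$, where $W$ is a standard Brownian motion in $\mathbb R^n$. By Lemma 9, the queries can be simulated as follows.

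- A right query $x$ reveals $P_{U^\perp}(x_ju+g)$. Obtain $x_ju+g$ from the next increment of $Y$ of duration $x_j^2$, divided by $x_j$. If $x_j=0$, use fresh noise.
- A left query $y$ reveals $P_{V^\perp}(\langle u,y\rangle e_j+g)$. Obtain this from fresh noise and the scalar answer $\langle u,y\rangle+N(0,1)$.

With $u=0$, the same simulation gives the null transcript. Consider a hybrid law that keeps the planted $Y$ but replaces the scalar answers by pure noise.

The vector $Z=aY_{a^{-2}}=u/a+g$ is a sufficient statistic for $Y$. Its $\chi^2$ divergence from $g$ is $(1+\rho^2(\cosh1-1))^n-1=o(1)$. So the hybrid and null transcripts are within $o(1)$.

The divergence of the hybrid law from the planted law is at most $\frac12\mathbb E\sum_l\langle u,y_l\rangle^2$, computed under the hybrid. Under that law, the orthonormal left queries $y_l$ are independent of $u$ given $Z$. Also, given $Z$, the coordinates of $u$ are independent, with $\mathbb P(u_i\ne0\mid Z)\le2\rho e^{|Z_i|}$. The divergence is therefore at most
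$$\mathbb E\|\mathbb E[u\mid Z]\|_2^2+t\,\mathbb E\max_i\mathbb E[u_i^2\mid Z]\le Cna^2\rho^2+ta^2\rho\,n^{o(1)}.$$
Here $na^2\rho^2\le n^{-\delta/2}$. Moreover $ta^2\rho\le m\rho\le n^{-\delta}$, because $2/s\le s/(2s-2)$. Pinsker's inequality completes the proof. ∎

### B.6 Proof of Theorem 8

The estimator is homogeneous, so assume $\|A\|=1$. We first record two properties of the sampled norms.

Convexity gives $\|w\|_{a,I}\le\max\{1,\Psi_{a,I}(w)\}$. Since $\mathbb E_I\Psi_{a,I}(w)=\|w\|_a^a$, homogeneity of the norm gives
$$\mathbb E_I\|w\|_{a,I}\le2\|w\|_a.\tag{7}$$

Next, let $W$ be a fixed compact symmetric convex set with $R=\max_W\|w\|_a>0$. Put
$$\Delta=\sup_{w\in2W/R}\big|\Psi_{a,I}(w)-\|w\|_a^a\big|.$$
If $\Delta\le1$, then
$$R/(1+\Delta)\le\max_W\|w\|_{a,I}\le R(1+\Delta).\tag{8}$$
The upper bound follows from the convexity estimate above. For the lower bound, take $w\in W/R$ with $\|w\|_a=1$, and note that $\Psi_{a,I}((1+\Delta)w)\ge(1+\Delta)^a-\Delta\ge1$.

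Since $h_a$ is $a\theta_a^{a-1}$-Lipschitz, (F4) gives
$$\mathbb E\Delta\le C\varepsilon\sqrt{\rho/n}\;R^{-1}\,\mathbb E\sup_{w\in W}\langle\zeta,w\rangle.\tag{9}$$

**Step 1: sampling rows.** Take $a=s$ and $W=\{Ax:\|x\|_{r'}\le1\}$, so $R=1$. By (F3), $\mathbb E\|A^\top\zeta\|_r\le C\sqrt{n/\rho}$. By (8), (9) and Markov's inequality, with probability at least $0.99$,
$$\sup_{y\in Y}\|A^\top y\|_r=1\pm O(\varepsilon).$$

**Step 2: sampling columns.** Given $I$, take $a=r$, the sample $J$, and $W=A^\top Y$. On the event of Step 1 we have $R\ge1/2$. The vector $\zeta$ built from $J$ is independent of $I$. So (7) and (F3) give
$$\mathbb E\|A\zeta\|_{s,I}\le2\,\mathbb E\|A\zeta\|_s\le C\sqrt{n/\rho}.$$
Hence, with probability at least $0.98$, we have $\sup_{y\in Y,x\in X}y^\top Ax=1\pm O(\varepsilon)$.

**Step 3: the unread entries.** If $w$ vanishes on $I$, then $\|w\|_{s,I}\le\min\{\|w\|_s,\|w\|_\infty/\theta_s\}$. By duality, the restriction $\bar y$ of any $y\in Y$ to the complement of $I$ satisfies $\|\bar y\|_{s'}\le1$ and $\|\bar y\|_1\le1/\theta_s\le1/\theta_r$. Likewise, the restriction $\bar x$ of any $x\in X$ to the complement of $J$ satisfies $\|\bar x\|_{r'}\le1$ and $\|\bar x\|_1\le1/\theta_r$.

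It follows that the symmetric sets $\{n^{1/r-1/2}A^\top\bar y\}$ and $\{\bar x\}$ lie in the Euclidean unit ball. Each also lies in the convex hull of $2n$ vectors of length at most $1/\theta_r$. So each has Gaussian width at most $\theta_r^{-1}\sqrt{2\log(2n)}$.

Apply (F5) to the sum of the two sets and use polarization. With probability at least $0.99$,
$$\sup_{y\in Y,x\in X}|y^\top(\hat A-A)x|=\sup\big|\bar y^\top A(GG^\top/t-I)\bar x\big|\le Cn^{1/2-1/r}\theta_r^{-1}\sqrt{\log(2n)/t}=O(\varepsilon).$$
Thus the output is $1\pm O(\varepsilon)$.

Finally, abort before querying if $|I|+|J|>200\rho n$, which has probability at most $0.01$. The number of queries is then
$$O\big(\rho n+n^{1-2/r}(n/\rho)^{1/(r-1)}\log n\big)=O\big(n^{1-(r-2)/r^2}\log n\big).\qquad∎$$
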